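# Root Cause Analysis of Outliers in Unknown Nonlinear Cyclic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a single outlier can be traced to its root cause when the causal graph is unknown and cyclic and the mechanisms are unknown Lipschitz functions. The method fits no model. It collects the normal samples that resemble the outlier and returns the variable that least often overshoots its anomalous value. With $p$ variables and $m$ normal samples, it succeeds whenever the feedback gain at the root cause is below one and the strength of the anomaly lies between $C\sqrt{\log p}$ and $\sqrt{2\log m}$. Under stronger feedback, a second counting rule returns the shortlist known from linear models. For mechanisms such as sums, maxima and ReLU networks, the upper limit on the strength disappears, and $O(\log p)$ normal samples suffice if the root cause has boundedly many parents. Neither faithfulness nor genericity is assumed, and dense hidden confounding is allowed. Counterexamples show that the gain threshold and the upper limit are sharp, and that the lower limit has the right order.

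## 1 INTRODUCTION

When a service fails or a gene is disrupted, many variables take unusual values at once. Root cause analysis (RCA) asks where the disturbance began. Often the incident has been observed only once, the causal graph is unknown and contains feedback, and the mechanisms are nonlinear.

Existing methods remove at least one of these difficulties. One group works with a known or fitted acyclic model (Budhathoki et al., 2022; Nagalapatti et al., 2025; Nguyen et al., 2026). Another learns intervention targets from many anomalous samples (Ikram et al., 2022), in some cases with cycles (Rothenhäusler et al., 2015; Turkoglu et al., 2026). For one outlier and an unknown graph, Orchard et al. (2025) give nonparametric guarantees on polytrees, and Li et al. (2025) treat linear acyclic models. Guo et al. (2026) allow nonlinear mechanisms and few anomalous samples. They assume an acyclic graph, search its Markov equivalence class, and prove asymptotic consistency.

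The closest work is that of Schkoda and Janzing (2026). For linear cyclic models, they apply the precision matrix to the outlier and obtain a shortlist: the root causes $\mathcal R$, together with $\mathrm{pa}(\mathcal R)\cap\mathrm{de}(\mathcal R)$. They leave the nonlinear case open and point out an obstacle. Nonlinear feedback invalidates d-separation (Spirtes, 1995; Bongers et al., 2021), so their conditional independence argument only narrows the search to a whole strongly connected component and its parents. In addition, a nonparametric substitute for the precision matrix would have to be estimated in high dimension and far out in the tails.

We show that both obstacles can be avoided by counting normal samples in suitable boxes. The linear shortlist remains valid under nonlinear feedback (Theorem 3.1). If the loop gain is below one, the root cause is found exactly (Theorem 3.2). Theorems 4.1 and 4.2 cover arbitrarily strong outliers and general light-tailed noise, and Theorem 5.1 gives the limits of any method. To our knowledge, these are the first finite-sample guarantees for one outlier in an unknown nonlinear cyclic system.

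## 2 NOTATION AND MODEL

Let $V$ be the finite node set of a directed graph without self-loops. The nodes $[p]=\{1,\dots,p\}\subseteq V$ are observed, and the others are hidden. In the normal regime,
$$Z_i=f_i(Z,N_i),\qquad i\in V,$$
where $f_i$ depends on $Z$ only through the parents of $i$, and $f_i(z,\cdot)$ is an increasing bijection of $\mathbb R$. Unless stated otherwise, the $N_i$ are independent standard Gaussians. Since they need not enter additively, the resulting conditional distributions can be skewed or multimodal. We observe $m$ independent copies of $X=Z_{[p]}$.

For a state $z\in\mathbb R^V$, let $g_i(z)$ be the noise value at which equation $i$ holds. Thus $g(Z)=N$. We write $\|\cdot\|$ for the maximum norm over the observed coordinates and $|\cdot|_2$ for the Euclidean norm over all coordinates.

The anomalous state $\tilde Z$ is independent of the normal samples, and we observe $\tilde X=\tilde Z_{[p]}$. It satisfies the equations of all nodes outside $\mathcal R\subseteq[p]$, with a fresh copy $N'$ of the noise. The values at the root causes may be produced in any way, for example by a shift, a hard intervention or a new mechanism. The *strength* of $r\in\mathcal R$ is $u_r=g_r(\tilde Z)$. We put $u_i=0$ for $i\notin\mathcal R$. When there is one root cause, we write $u$ for the scalar $u_r$.

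Our assumptions involve a constant $L\ge1$, an integer $2\le d\le p$, and a number $\varepsilon\ge0$. The choice $d=p$ imposes no sparsity.

**(A1) Bounded total effects.** The map $g$ is a bijection. Its inverse $\Psi$ satisfies $\|\Psi(0)\|\le L$ and, for observed $j$,
$$|\Psi_j(n)-\Psi_j(n')|\le\sum_iH_{ji}|n_i-n_i'|,\qquad \sum_iH_{ji}\le L.$$
Here $H_{ji}\ge0$ vanishes unless $i=j$ or $i$ is an ancestor of $j$.

**(A2) No collinearity.** For every state $z$, every $J\subseteq[p]$ with $|J|\le2d$, every $j\in J$ and every $a\in\mathbb R$, there is a state $z'$ with $z'_J=z_J+ae_j$ and $|g(z')-g(z)|_2\le L|a|$.

**(A3) Equation of a root cause $r$.** The difference quotients of $f_r(z,\cdot)$ lie in $[1/L,L]$. There are weights $M_j\ge0$, $j\in[p]$, with sum at most $L$, such that for all $z,z',v$,
$$|f_r(z,v)-f_r(z',v)|\le\sum_{j\in[p]}M_j|z_j-z_j'|+\varepsilon\,|g(z)-g(z')|_2 .$$
The set $S=\{r\}\cup\{j:M_j>0\}$ has at most $d$ elements.

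The bound on $\Psi(0)$ only says that the data are roughly centered. By Lemma A.1(a) and Hoeffding's inequality, subtracting the medians of $O(\log(p/\alpha))$ held-out samples achieves it with probability $1-\alpha$, with $3L$ in place of $L$. In a fully observed linear model with $d=p$, (A2) says that the diagonal of the precision matrix is at most $L^2$.

If the parents of $r$ are observed, we take $\varepsilon=0$ and let $M_j$ be the Lipschitz constant of $f_r$ in $z_j$. Positive $\varepsilon$ is used for hidden parents in Section 3.3.

The noise-free response to a perturbation of $r$ is $b(u)=\Psi(ue_r)-\Psi(0)$. We say that the *loop gain* at $r$ is at most $\gamma$ if
$$\sum_jM_j|b_j(u)|\le\gamma\,|b_r(u)|\qquad\text{for all }u\in\mathbb R.\tag{1}$$
The left side bounds the part of the disturbance that returns to $r$. If $r$ has observed parents and lies on no cycle, its loop gain is zero, whatever cycles exist elsewhere. Descendants may respond much more strongly than $r$ itself.

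The following lemma covers contractive systems, and in particular Lipschitz acyclic ones. All proofs are in the supplementary material.

**Lemma 2.1 (Contractive systems).** *Let every $f_i$ have difference quotients in $[1/K,K]$ in its noise and be $\Lambda_{ij}$-Lipschitz in $z_j$, with $\Lambda_{ij}=0$ for non-parents. Suppose that $\sum_{t\ge0}\Lambda^t$ converges and has row sums at most $K$. Let $r$ have fewer than $d$ parents, all observed. Then, after centering, (A1)–(A3) hold with $\varepsilon=0$ and $L=K^2\sqrt{2d}$, and the loop gain is at most $1-1/K$. If the column sums are also at most $K$, then $L=K^2$ suffices.*

Throughout, $\alpha\in(0,1)$ is the permitted error probability, and $\tau=\sqrt{2\log(4p/\alpha)}$.

## 3 ROOT CAUSE ANALYSIS VIA COUNTING SIMILAR SAMPLES

Both of our rules rest on one asymmetry. Near the outlier, the noise of a root cause is extreme, while all other noises are ordinary. Reducing the extreme noise by $a$ raises the log-probability by about $|u|a$. Moving an ordinary noise by $a$ lowers it by only about $a^2$. For $1\ll a\ll|u|$, the frequencies of normal samples near the outlier are therefore governed by the equations of the root causes alone.

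### 3.1 Cyclic Model with Arbitrary Feedback

Schkoda and Janzing (2026) observe that their score for node $j$ is a standardized residual from regressing $X_j$ on all other variables. We replace this regression by a majority vote among neighbors.

Fix a small $\eta>0$ and put $w=\eta^3\|\tilde X\|$ and $t=\eta\|\tilde X\|$. For each $j$, take the normal samples that are within $w$ of $\tilde X$ in every coordinate other than $j$. Put $j$ on the list $\hat{\mathcal R}$ if $|\tilde X_j|>w$ and more than half of these samples differ from $\tilde X$ by more than $t$ in coordinate $j$.

**Theorem 3.1 (The linear shortlist remains valid).** *Assume (A1)–(A3) with $d=p$, and let there be at most $k$ root causes, all with observed parents. Let $\eta$ be small enough in terms of $L,k$, and let $C_1$ be large enough in terms of $L,k,\eta$. With probability at least $1-\alpha$, if $C_1\tau\le|u|_2\le\sqrt{2\log m}$, then*
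$$\hat{\mathcal R}\subseteq\mathcal R\cup\big(\mathrm{pa}(\mathcal R)\cap\mathrm{de}(\mathcal R)\big),$$
*and $\hat{\mathcal R}$ contains every $r\in\mathcal R\setminus\mathrm{pa}(\mathcal R)$ with $|u_r|\ge\max_i|u_i|/L$ and $|\tilde X_r|>w$. A single root cause with loop gain at most $L$ meets these conditions automatically.*

The conditions on $r$ exclude root causes that are cancelled or dwarfed by other effects. The theorem does not conflict with the failure of d-separation. It uses no exact conditional independence among the observed variables, only probabilities whose ratio is exponential in $|u|_2^2$.

### 3.2 Cyclic Model with Loop Gain Below One

From now on there is one root cause $r$. To separate it from its parents, we measure deviations relative to the outlier itself.

Suppose that $X_r$ exceeds its anomalous value by a fraction $\eta$, while every other variable stays within a fraction $\eta$ of its own. By (1), the parents can explain at most a share $\gamma$ of the excess. So the noise of $r$ must be even more extreme than in the outlier. In contrast, any other variable can overshoot while $X_r$ undershoots, which makes the noise of $r$ less extreme.

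> Among the normal samples that resemble the outlier, the root cause is the variable that overshoots least often.

For $y\in\mathbb R^p$, tolerances $\eta,w>0$, and $s\in T\subseteq[p]$, define
$$E_{s,T}=\big\{x:\ |x_j-y_j|\le\eta|y_j|+w\ \text{ for all }j\in T,\quad |x_s|\ge(1+\eta)|y_s|\big\}.$$
Let $\nu_s$ be the smallest number of normal samples in $E_{s,T}$, over all $T\ni s$ with $|T|=d$. The *overshoot rule* returns a node with minimal $\nu_s$.

For $\gamma<1$ and $0<\eta\le\eta_0$, we use the constants
$$\eta_0=\frac{1-\gamma}{400L^6},\qquad C=\frac{40L^3}{\eta^2}.$$

**Theorem 3.2 (Exact identification).** *Assume (A1)–(A3), loop gain at most $\gamma<1$, $\eta\le\eta_0$ and $\varepsilon\le\eta^2$. Apply the overshoot rule with $y=\tilde X$ and $w=\eta^2\|y\|$. With probability at least $1-\alpha$, if*
$$C\tau\le|u|\le\sqrt{2\log m},$$
*then the rule returns the root cause.*

The constant $C$ does not depend on $p$ or on the number of hidden nodes. For an outlier near the lower limit, polynomially many samples in $p$ suffice, even if the graph is complete. The graph and the mechanisms need not be identifiable.

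**Example 1.** Let $X_1=N_1$ and $X_2=\psi(X_1)+N_2$, where $\psi$ is $K$-Lipschitz and $\psi(0)=0$. Take $y=(u,\psi(u))$. An overshoot of $X_1$ requires $|N|_2^2\ge(1+\eta)^2u^2$. The point $((1-\eta)u,(1+\eta)\psi(u))$ overshoots in $X_2$ and needs only
$$|N|_2^2\le\big((1-\eta)^2+4K^2\eta^2\big)u^2 .$$
For small $\eta$ this is less than $u^2$, whatever the shape of $\psi$.

The rule has a familiar linear counterpart. In the model $X=AX+N$, let $\xi$ be the precision matrix applied to a noise-free outlier $y$. Then $y_j\xi_j$ is proportional to $(I-A)_{rj}((I-A)^{-1})_{jr}$, a row of the relative gain array of Bristol (1966). Condition (1) with $\gamma<1$ makes entry $r$ dominate this row. Rothenhäusler et al. (2015) use a related bound on cycle products to match linear equations with nodes.

### 3.3 Latent Cyclic Model

Theorems 3.1 and 3.2 allow hidden confounders, mediators and cycles away from the equation of the root cause. Theorem 3.2 also allows hidden parents of the root cause, provided the observed variables pin them down in the sense of (A3). This happens when a confounder affects many variables.

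**Example 2 (Dense confounding).** Let
$$X=\phi(X)+\Gamma W+N_{[p]},$$
with $q$ hidden standard Gaussian sources $W$. Let $\Lambda$ be the matrix of Lipschitz constants of $\phi$, and let $\sum_t\Lambda^t$ have row and column sums at most $K$. Suppose that the rows of $\Gamma$ have norm at most one and $\Gamma^\top\Gamma\succeq\theta pI$. After centering, (A1) and (A2) hold with $d=p$ and $L=K(1+\sqrt q)$.

The orthogonal projection $\Pi$ onto the columns of $\Gamma$ satisfies $|\Pi_{ri}|\le1/(\theta p)$ and $\sum_i\Pi_{ri}^2=\Pi_{rr}\le1/(\theta p)$. For every state $z=(x,W)$,
$$(\Gamma W)_r=\sum_i\Pi_{ri}\big(x_i-\phi_i(x)-g_i(z)\big).$$
Hence, after increasing $L$ to at least $K+K/\theta$, (A3) holds with
$$M_j=\Lambda_{rj}+\frac{K}{\theta p},\qquad\varepsilon=(\theta p)^{-1/2}.$$
Entrywise, $|b|\le|b_r|e_r+\Lambda|b|$, so $\sum_j|b_j|\le K|b_r|$. Together with Lemma 2.1, this bounds the loop gain by $1-1/K+K^2/(\theta p)$. Theorem 3.2 therefore applies for all large $p$.

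If $\phi$ is linear and $\Gamma$ has no zero entries, the shortlist of Schkoda and Janzing (2026) generically contains every descendant of $r$. The overshoot rule returns $r$ alone, without estimating $W$ or $\Gamma$.

## 4 IMPLEMENTATION FOR STRONG OUTLIERS AND OTHER NOISE

For $d=p$ there is only one set $T$, and the overshoot rule is a single pass over the data in time $O(mp)$. In general it takes time $O(md\binom pd)$.

The condition $|u|\le\sqrt{2\log m}$ says that the normal data reach the region of the outlier. It can be dropped when the mechanisms extrapolate along rays.

**(A4) Approximate homogeneity.** $|g_i(\lambda z)-\lambda g_i(z)|\le L$ for all $i$, all $z$ and all $\lambda\in[0,1]$.

With additive noise, (A4) holds for some $L$ whenever each mechanism is within a bounded distance of a positively homogeneous function. Linear functions, maxima and ReLU networks qualify, as do their bounded perturbations. We can then shrink the outlier into the range of the data, a device known from extreme value statistics (de Haan and Sinha, 1999).

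**Algorithm 1 (Overshoot rule with rescaling).**

1. Set $\rho=8L^2\eta^{-2}\sqrt{2\log(4d)}$, $y=\rho\tilde X/\|\tilde X\|$ and $w=\eta^2\rho$.
2. Compute $\nu_1,\dots,\nu_p$.
3. Return a node with minimal $\nu_s$.

**Theorem 4.1 (Arbitrarily strong outliers).** *Add (A4) to the assumptions of Theorem 3.2, and let*
$$m\ge(4d)^{C^2+2}\log(2p/\alpha).$$
*With probability at least $1-\alpha$, if $|u|\ge C\tau$, then Algorithm 1 returns the root cause.*

For bounded $d$, logarithmically many normal samples thus suffice. Only the root cause needs to have few parents.

Gaussian tails are not essential either. Write $\bar F(u)=P(N_r\ge u)$.

**Theorem 4.2 (Tails lighter than exponential).** *Fix a system satisfying (A1)–(A3) with $d=p$, $\varepsilon=0$ and loop gain at most $\gamma<1$. Let the noises be independent with arbitrary positive continuous densities, and suppose that $\bar F(u+1)/\bar F(u)\to0$ as $u\to\infty$. For every $\alpha$ there are $w$ and $u_0$ such that the following holds with probability at least $1-\alpha$. If $u\ge u_0$ and $m\bar F(u)\ge1$, then the overshoot rule with $y=\tilde X$ and $\eta=w/(\eta_0\|y\|)$ returns the root cause.*

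## 5 LIMITS OF ANY METHOD

Below, a shift of size $\delta$ means $u=N'_r+\delta$.

**Theorem 5.1 (Impossibility).** *In each case below there are systems satisfying (A1)–(A3) on which every procedure, given $m$ normal samples and one outlier, has the stated worst-case error probability. Here $\theta\in(0,1)$ is arbitrary, $L$ depends at most on $\theta$, and $\gamma=\varepsilon=0$ unless specified.*

1. *Weak outliers. For shifts $0\le\delta\le(1-\theta)\sqrt{2\log p}$, the error tends to $1$ as $p\to\infty$, for every $m$.*
2. *Strong outliers without (A4). For $p=2$ and shifts $\delta\ge(1+\theta)\sqrt{2\log m}$, the error is at least $1/2-o(1)$ as $m\to\infty$.*
3. *Loop gain one. For $\gamma=1$, the error is at least $1/2$, for every $m$ and every shift.*
4. *An unmeasured confounder. For $\varepsilon=1$, the error is at least $1/2$, for every $m$ and every shift.*
5. *Exponential tails. If the noise of the root cause may have exponential tails, the error is at least $1/2-\theta$, for every $m$ and for arbitrarily strong outliers.*

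Part 2 marks a basic difference from linear models, where a stronger anomaly only helps. Nagalapatti et al. (2025) warn against evaluating fitted mechanisms far from the training data. Theorem 3.2 and part 2 locate the boundary at $\sqrt{2\log m}$: the constant $2$ is attained for every $L$, and no larger constant works for all $L$. Part 3 is an instance of the cycle reversal of Lacerda et al. (2008).

## 6 CONCLUSION AND LIMITATIONS

One outlier suffices for RCA in unknown nonlinear cyclic systems. It yields the linear shortlist under general feedback, and the root cause itself when the loop gain is below one. Neither the graph nor any mechanism has to be learned.

The constants are large and have not been optimized, so the stated sample sizes are not practical recommendations. We report no experiments. With several root causes we obtain only a shortlist, and it may omit a root cause that is a parent of another. Assumption (A1) excludes noise that multiplies an unbounded parent. Heavy-tailed data need further assumptions, by Theorem 5.1.

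# Supplementary Material

## A MISSING PROOFS

### A.1 Preliminaries

For $T\subseteq[p]$ and $a>0$, define the symmetric set
$$\mathcal N(T,a)=\Big\{n:\ \sum_iH_{ji}|n_i|\le a\ \text{ for all }j\in T\Big\}.$$
By (A1), adding an element of this set to a noise vector moves each coordinate in $T$ by at most $a$.

**Lemma A.1 (Standard bounds).** *Let $N$ be standard Gaussian, and let $A,B$ be Borel sets.*

*(a) For observed $j$, $P(\sum_iH_{ji}|N_i|\ge a)\le2e^{-a^2/(2L^2)}$. In particular, $\mathcal N(T,a)$ has probability at least $1/2$ if $a\ge L\sqrt{2\log(4|T|)}$.*

*(b) If $A=-A$, then $P(N\in n^*+A)\ge e^{-|n^*|_2^2/2}P(N\in A)$.*

*(c) If $P(N\in A)\ge1/2$ and $B$ has Euclidean distance at least $a$ from $A$, then $P(N\in B)\le e^{-a^2/2}$.*

*(d) In $m$ independent trials, an event of probability at least $\pi$ occurs more than $m\pi/2$ times, and an event of probability at most $\pi/8$ occurs fewer than $m\pi/2$ times. Each statement fails with probability at most $e^{-m\pi/8}$.*

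*Proof.* For (a), Jensen's inequality gives $\mathbb E\exp(\lambda\sum_iH_{ji}|N_i|)\le\mathbb Ee^{\lambda L|N_1|}\le2e^{\lambda^2L^2/2}$ for $\lambda\ge0$. Apply Markov's inequality with $\lambda=a/L^2$.

In (b), the left side equals $e^{-|n^*|_2^2/2}\,\mathbb E[1_A(N)\cosh\langle n^*,N\rangle]$. Part (c) is the concentration form of the Gaussian isoperimetric inequality (Borell, 1975). Part (d) is the Chernoff bound. ∎

By (a), with probability at least $1-\alpha/2$ we have $N'\in\mathcal N([p],L\tau)$, and hence
$$\|\tilde X-c\|\le L\tau,\qquad\text{where } c=\Psi\Big(\sum_{r\in\mathcal R}u_re_r\Big).\tag{2}$$
In the proofs of Theorems 3.1, 3.2 and 4.1, we condition on an anomalous state satisfying (2) and the stated bounds on the strength. It then suffices to bound the error probability over the normal samples by $\alpha/2$.

For any two states, $z_r=f_r(z,g_r(z))$ and $z'_r=f_r(z',g_r(z'))$. Adding and subtracting $f_r(z,g_r(z'))$ and using (A3) gives
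$$\begin{gathered}\beta\,\big(g_r(z)-g_r(z')\big)=z_r-z_r'+e,\qquad\beta\in[1/L,L],\\ |e|\le\sum_jM_j|z_j-z_j'|+\varepsilon|g(z)-g(z')|_2.\end{gathered}\tag{3}$$

Changing the signs of both $Z_r$ and $N_r$ preserves the assumptions and both rules. In the Gaussian case we may therefore take $u_r\ge0$.

### A.2 Proof of Lemma 2.1

Let $G=\sum_t\Lambda^t$ and $v=G\mathbf 1$. Then $\Lambda v=v-\mathbf 1\le(1-1/K)v$. So the equations define a contraction in the norm $\max_i|z_i|/v_i$, also when some coordinates are held fixed. In particular, $g$ is a bijection. Differences of solutions satisfy $|\Delta z|\le\Lambda|\Delta z|+K|\Delta n|$ entrywise, which gives (A1) with $H=KG$.

For (A2), fix $z'_J=z_J+ae_j$ and solve the equations outside $J$ with unchanged noise. Then $|\Delta z|\le|a|e_j+\Lambda|\Delta z|$, so $|\Delta z|\le|a|Ge_j$. Only the noises $i\in J$ change, and
$$|\Delta g_i|\le K\big(|\Delta z_i|+(\Lambda|\Delta z|)_i\big)\le K|a|G_{ij}.$$
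This yields both values of $L$. Assumption (A3) holds with $M_j=\Lambda_{rj}$.

Finally, $|b_i|\le(\Lambda|b|)_i$ for $i\ne r$. Hence $\max_i|b_i|/v_i$ is attained at $r$, and $(\Lambda|b|)_r\le(1-1/K)|b_r|$. ∎

### A.3 Proof of Theorem 3.1

Put $y=\tilde X$, $\rho=\|y\|$ and $U=|u|_2$. By (A1) and (2), $\rho\le LU+2L\tau$. Applying (3) to $c$ and $\Psi(0)$ gives $|u_r|\le2L^2(\rho+2L\tau)$ for each $r\in\mathcal R$. For large $C_1$ it follows that
$$\rho/(2L)\le U\le3L^2\sqrt k\,\rho,\qquad L\tau\le w/4.$$
Thus $\|y-c\|\le w/4$, and $\mathcal N=\mathcal N([p],w/4)$ has probability at least $1/2$.

Split the set $\{x:|x_i-y_i|\le w\text{ for all }i\neq j\}$ into the part $I_j$ where $|x_j-y_j|\le t$ and the remainder $O_j$. The vote for $j$ succeeds exactly when $O_j$ contains more samples than $I_j$. Projecting $N$ onto $u/U$ shows that, for all $a\ge0$,
$$P\big(|N_r-u_r|\le a\text{ for all }r\in\mathcal R\big)\le\exp\big(-U^2/2+\sqrt k\,aU\big).\tag{4}$$

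*Nodes outside $\mathcal R\cup\mathrm{de}(\mathcal R)$.* Here $c_j=\Psi_j(0)$ by (A1). So $|y_j|\le L+L\tau\le w$, and $j\notin\hat{\mathcal R}$.

*Nodes outside $\mathcal R\cup\mathrm{pa}(\mathcal R)$.* On $O_j$, all root causes and their parents are within $5w/4$ of $c$. By (3), $|N_r-u_r|\le3L^2w$ for all $r\in\mathcal R$. Then (A1) gives
$$t-w/4<|X_j-c_j|\le3L^3w+\sum_{i\notin\mathcal R}H_{ji}|N_i|.$$
For small $\eta$, the last sum must be at least $t/2$. It is independent of $N_{\mathcal R}$, so (4) and Lemma A.1(a) give
$$P(O_j)\le2\exp\Big(-\frac{U^2}2+3L^2\sqrt k\,wU-\frac{t^2}{8L^2}\Big)\le2e^{-U^2/2}.$$
The last step holds for small $\eta$ because $wU=O(\eta^3\rho^2)$, whereas $t^2=\eta^2\rho^2$.

Now let $n^*=(1-w/(4LU))u$. Then $\|\Psi(n^*)-c\|\le w/4$, so every noise vector in $n^*+\mathcal N$ produces a sample in $I_j$. By Lemma A.1(b),
$$P(I_j)\ge\tfrac12\exp\Big(-\frac{U^2}2+\frac{wU}{8L}\Big).$$

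*Root causes $r\notin\mathrm{pa}(\mathcal R)$ with $u_r\ge\max_i|u_i|/L$.* On $I_r$, for small $\eta$, (3) gives $|N_i-u_i|\le2Lt$ for all $i\in\mathcal R$. By (4),
$$P(I_r)\le\exp\big(-U^2/2+2L\sqrt k\,tU\big).$$

Put $a=\sqrt\eta\,\rho$. By (A2), we can lower coordinate $r$ of $c$ by $a$ and keep the other observed coordinates fixed, using a noise vector $n^*$ with $|n^*-u|_2\le La$. By (3), $n_r^*\le u_r-a/L$, and $n_i^*=u_i$ for the other root causes. Since $u_r\ge\rho/(2L^2\sqrt k)$, for small $\eta$ we get
$$|n^*|_2^2\le U^2-2u_ra/L+L^2a^2\le U^2-u_ra/L.$$
As $a-w/2>t$, noise vectors in $n^*+\mathcal N$ produce samples in $O_r$. Therefore
$$P(O_r)\ge\tfrac12\exp\big(-U^2/2+u_ra/(2L)\big).$$
Here $u_ra$ has order $\sqrt\eta\,\rho^2$, which dominates $tU=O(\eta\rho^2)$.

*Counting.* In each of the last two cases, let $\pi$ be the displayed lower bound. For small $\eta$ and large $C_1$, the competing event has probability at most $\pi/8$. Since $m\ge e^{U^2/2}$, we also have
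$$m\pi\ge\tfrac12\exp(\kappa\eta^3U^2)\ge8\log(4p/\alpha),$$
with $\kappa>0$ depending only on $L$ and $k$. By Lemma A.1(d) and a union bound over at most $2p$ events, all these votes have the claimed outcome with probability at least $1-\alpha/2$.

Finally, consider a single root cause with loop gain at most $L$. By (1) and (3), $|b_r(u)|\ge|u|/(2L^2)$. Hence $|y_r|\ge\rho/(4L^3)-w/2>w$ for small $\eta$. ∎

### A.4 The Geometry of Overshoots

Assume (A1)–(A3) and loop gain at most $\gamma<1$. Let $u\ge0$, $b=b(u)$ and $c=\Psi(ue_r)$. Applying (3) to $c$ and $\Psi(0)$ gives $u/L\le b_r+\gamma|b_r|+\varepsilon u$. If $\varepsilon\le1/(2L)$, then
$$b_r\ge u/(4L).\tag{5}$$

The next lemma is deterministic. We say that a state lies in $E_{s,T}$ if its observed part does.

**Lemma A.2.** *Let $y\in\mathbb R^p$ and $0<\eta\le\eta_0$. Suppose that*
$$4L\le w\le\eta_0\eta\|y\|,\qquad\varepsilon\le\eta_0\eta,\qquad\|y-c\|\le w/4.$$
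*Let $|T|=d$ and $\mathcal N=\mathcal N(T,w/4)$. Then:*

*(i) $u/(5L)\le\|y\|\le2Lu$.*

*(ii) Let $T\supseteq S$, $\Psi(n)\in E_{r,T}$ and $n'\in\mathcal N$. If $\varepsilon=0$ or $|n-n'|_2\le u$, then $n_r-n_r'\ge u$.*

*(iii) For each $s\in T\setminus\{r\}$, there is $n^*$ with $\Psi(n^*+\mathcal N)\subseteq E_{s,T}$ and*
$$|n^*-ue_r|_2\le6L^2\eta u,\qquad n_r^*\le u-40L^4\eta_0\eta u.$$

*Proof.* (i) Since $\|\Psi(0)\|\le L\le w/4$, we have $\|y-b\|\le w/2$. By (A1), $\|b\|\le Lu$, and so $\|y\|\le2Lu$. Put $\omega=\eta_0\eta u$. Then $w\le2L\omega$ and $\varepsilon u\le\omega$. In particular, $w/2\le u/(20L)$, so (5) gives $y_r\ge u/(5L)$. This proves (i).

By (1), $\sum_jM_j|y_j|\le\gamma y_r+Lw$. Since $1-\gamma=400L^6\eta_0$, we obtain the margin
$$\eta y_r-\eta\sum_jM_j|y_j|\ \ge\ 80L^5\omega-Lw.\tag{6}$$

(ii) Let $z=\Psi(n)$ and $z'=\Psi(n'+ue_r)$. On $T$, the state $z'$ is within $w/2$ of $y$. Hence $|z_j-z'_j|\le\eta|y_j|+3w/2$ for $j\in S$.

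Because $w<2y_r$, the two conditions defining $E_{r,T}$ force $z_r\ge(1+\eta)y_r$. So $z_r-z_r'\ge\eta y_r-w/2$. Under either hypothesis, $\varepsilon|g(z)-g(z')|_2\le2\omega$. Now (3) and (6) give
$$\beta(n_r-n_r'-u)\ge80L^5\omega-3Lw-2\omega\ge(80L^5-6L^2-2)\,\omega\ge0.$$

(iii) Choose $\sigma\in\{-1,1\}$ with $\sigma y_s=|y_s|$. Starting from $c$, apply (A2) twice with $J=T\cup S$ to obtain a state $z^*$ with
$$z_r^*=(1-\eta)y_r,\qquad z_s^*=(1+\eta)y_s+\sigma w/2,\qquad z_j^*=c_j\quad(j\in J\setminus\{r,s\}).$$
The two moves have total length at most $2\eta\|y\|+w\le6L\eta u$. So $n^*=g(z^*)$ satisfies the first bound.

Moreover, $z_r^*-c_r\le-\eta y_r+w/4$, and $|z_j^*-c_j|\le\eta|y_j|+3w/4$ for all $j\in J$. By (3) and (6),
$$\beta(n_r^*-u)\le-80L^5\omega+2Lw+6L^2\omega\le-40L^5\omega.$$
Since $\beta\le L$, the second bound follows.

Every state in $\Psi(n^*+\mathcal N)$ is within $w/4$ of $z^*$ on $T$. It is therefore within $\eta|y_j|+w$ of $y_j$ for all $j\in T$, and its coordinate $s$ has absolute value at least $(1+\eta)|y_s|$. ∎

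**Lemma A.3.** *In the setting of Lemma A.2, let the noise be Gaussian and let $w\ge4L\sqrt{2\log(4d)}$. Put*
$$\pi=\tfrac12\exp\big(-u^2/2+20\eta^2u^2\big).$$
*The overshoot rule fails to return $r$ with probability at most $\big(d\binom pd+1\big)e^{-m\pi/8}$.*

*Proof.* Each set $\mathcal N(T,w/4)$ has probability at least $1/2$. Choose $T\supseteq S$ of size $d$. By Lemma A.2(ii), the noise vectors leading to $E_{r,T}$ have distance at least $u$ from this set. Lemma A.1(c) gives $P(E_{r,T})\le e^{-u^2/2}$.

For $s\ne r$ and any $T\ni s$, Lemma A.2(iii) gives
$$|n^*|_2^2=u^2+2u(n_r^*-u)+|n^*-ue_r|_2^2\le\big(1-80L^4\eta_0\eta+36L^4\eta^2\big)u^2\le(1-40\eta^2)u^2.$$
By Lemma A.1(b), $P(E_{s,T})\ge\pi$.

Since $4L\le w\le2L\eta_0\eta u$, we have $\eta u\ge2$, and thus $e^{-u^2/2}\le\pi/8$. By Lemma A.1(d), outside an event of the stated probability, $\nu_r<m\pi/2<\nu_s$ for all $s\ne r$. ∎

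### A.5 Proof of Theorem 3.2

By (2), (5) and $u\ge C\tau$,
$$\|\tilde X\|\ge u/(4L)-2L\tau\ge8L^2\eta^{-2}\tau.\tag{7}$$
Hence $w\ge8L^2\tau$, and all hypotheses of Lemma A.3 hold. Since $m\ge e^{u^2/2}$ and $\eta u\ge\tau$, we have $m\pi\ge\frac12(4p/\alpha)^{40}$. The error probability is at most $p2^pe^{-m\pi/8}\le\alpha/2$. ∎

### A.6 Proof of Theorem 4.1

Inequality (7) still holds. So $\lambda=\rho/\|\tilde X\|$ satisfies $\lambda\le1$ and $\lambda L\tau\le w/8$. Also, $L^2\le w/8$.

By (A4), each coordinate of $g(\lambda c)-\lambda ue_r$ has absolute value at most $L$. By (A1), $\|\lambda c-\Psi(\lambda ue_r)\|\le L^2$. With (2), this gives
$$\|y-\Psi(\lambda ue_r)\|\le\lambda L\tau+L^2\le w/4.$$

Thus Lemma A.3 applies with $\lambda u$ in place of $u$. By Lemma A.2(i), $\lambda u\le5L\rho=C\sqrt{2\log(4d)}$, so $\pi\ge\frac12(4d)^{-C^2}$. Then $m\pi/8\ge d^2\log(2p/\alpha)$. As $d\ge2$, the error probability is at most $p^{d+1}(\alpha/(2p))^{d^2}\le\alpha/2$. ∎

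### A.7 Proof of Theorem 4.2

Choose $w\ge4L$ such that $\mathcal N=\mathcal N([p],w/4)$ has probability at least $1-\alpha/2$. Condition on an anomalous state with $N'\in\mathcal N$, so that $\|y-c\|\le w/4$. By (5), $\|y\|\to\infty$ as $u\to\infty$. For large $u$ we therefore have $\eta\le\eta_0$, and Lemma A.2 applies with $T=[p]$.

Part (ii) with $n'=0$ gives $P(E_{r,T})\le\bar F(u)$.

For $s\ne r$, parts (i) and (iii) give $n_r^*\le u$ and $|n^*-ue_r|_2\le30L^3w/\eta_0$. The latter bound does not depend on $u$. The set $\mathcal N$ contains $[-1,1]^V$, and the noise densities are bounded below on compact sets. So there is $\pi_0>0$, independent of $u$, such that for all large $u$,
$$P(E_{s,T})\ge\pi_0\big(\bar F(n_r^*-1)-\bar F(n_r^*)\big)\ge\tfrac12\pi_0\bar F(u-1)=:\pi.$$
Now $m\pi\ge\pi/\bar F(u)\to\infty$. By Lemma A.1(d), the error probability is at most $\alpha/2$ for all large $u$. ∎

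### A.8 Proof of Theorem 5.1

If two systems have different root causes and their data distributions are at total variation distance $D$, every procedure errs on one of them with probability at least $(1-D)/2$. The *mirror image* of a system is obtained by exchanging nodes 1 and 2.

*Part 1.* Let $X=N$, and choose $r$ uniformly. The normal samples carry no information about $r$, and a Bayes rule returns the largest coordinate of $\tilde X$. The root cause takes the value $\delta+O_P(1)$, whereas the maximum of the other coordinates is $(1+o_P(1))\sqrt{2\log p}$.

*Part 2.* Put $a=\delta/(1+\theta)\ge\sqrt{2\log m}$ and $a'=(a+\delta)/2$. Let $\psi$ equal $0$ on $(-\infty,a]$, equal $\delta$ on $[a',\infty)$, and be linear in between. Its Lipschitz constant is $2(1+\theta)/\theta$. Consider
$$X_1=N_1,\qquad X_2=\psi(X_1)+N_2,$$
with root cause 1. Except with probability $mP(N_1>a)+P(N_1<a'-\delta)=o(1)$, every normal sample equals its noise vector, and $\tilde X=(\delta,\delta)+N'$. The law of these Gaussian vectors is invariant under exchanging the nodes. So the system is within $o(1)$ of its mirror image.

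*Part 3.* Let $X_1=-X_2+N_1$ and $X_2=X_1+N_2$, with root cause 1. The loop gain is one, and $X=\frac12(N_1-N_2,\,N_1+N_2)$. This vector is exchangeable with or without a shift of $N_1$. Hence the mirror image generates the same data.

*Part 4.* Let $Z_3=N_3$ be hidden, $X_1=Z_3+N_1$ and $X_2=X_1-Z_3+N_2$, with root cause 1. Assumption (A3) holds with $M=0$ and $\varepsilon=1$. Again, $X=(N_1+N_3,\,N_1+N_2)$ is exchangeable with or without a shift of $N_1$.

*Part 5.* Let $X_1$ be logistic with scale $\sigma\ge1$, and let $X_2=X_1+N_2$ with standard Gaussian $N_2$. The same law $P$ is generated by a reversed system, in which $X_2$ is its own noise and $X_1=Q(X_2,N_1)$. Here $N_1$ is standard Gaussian, and $Q(x_2,\cdot)$ is the increasing map onto the conditional law of $X_1$ given $X_2=x_2$.

We check the assumptions for the reversed system. By the contraction theorem of Caffarelli (2000), the increasing map from a density $e^{-\varphi}$ to a density $e^{-\chi}$ is $\sqrt{A/B}$-Lipschitz whenever $\varphi''\le A$ and $\chi''\ge B>0$. The negative conditional log-density of $X_1$ has second derivative in $[1,3/2]$. Applying the theorem in both directions shows that $Q$ has slope in $[\sqrt{2/3},1]$ in its noise.

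Both summands of $X_2$ have log-concave densities. So the conditional laws of $X_1$ and of $X_2-X_1$ given $X_2=x_2$ have monotone likelihood ratios in $x_2$. Hence $Q$ and $x_2-Q$ both increase with $x_2$, and $Q$ is 1-Lipschitz in $x_2$. Both systems therefore satisfy (A1)–(A3) with $L=2$.

In each system, let the root cause be the source node, and draw its noise conditionally on exceeding an arbitrary level $a$. The two outlier laws are $P(\cdot\mid X_1>a)$ and $P(\cdot\mid X_2>a)$. The logarithm of the logistic survival function is $(1/\sigma)$-Lipschitz, so their total variation distance $D$ satisfies
$$1-D=\frac{P(X_1>a,\ X_2>a)}{\max\{P(X_1>a),P(X_2>a)\}}\ge\frac{\mathbb Ee^{-|N_2|/\sigma}}{\mathbb Ee^{|N_2|/\sigma}}.$$
The right side does not depend on $a$ and tends to one as $\sigma\to\infty$. The normal samples have the same law in both systems, so a large $\sigma$ proves the claim. ∎
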